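# Price of Many Scales in Deep Linear Models: The Sharp Sample Complexity of the Sub-gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples the sub-gradient method needs to recover a non-negative $k$-sparse vector in $\mathbb R^d$ with an $N$-layer diagonal linear network and $\ell_1$-loss, when a fraction $p$ of the measurements is grossly corrupted. The previous guarantee requires $\tilde O(k^2\kappa^2/(1-p)^2)$ samples for $N=2$ and $\tilde O(k^2\kappa^4/(1-p)^2)$ for $N\ge3$, where $\kappa$ is the condition number of the signal. On the positive side, we prove that $O\big(k\min\{k,\log 2\kappa\}\log d/(1-p)^2\big)$ samples suffice at every depth $N\ge2$. On the negative side, we prove that this order is necessary as the initialization and step-size vanish, provided that $p$ is bounded away from zero and $d$ is at least a fixed power of $k$. For polynomially bounded $\kappa$, our bounds match for every individual signal. For fixed $p$, we also find the order of the time at which the method leaves the true solution.

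## 1 Introduction

Over-parameterized models can learn from corrupted data without any penalty term. Ma and Fattahi [1] established this for robust sparse regression. They showed that the sub-gradient method (SubGM), applied to the $\ell_1$-loss of a deep diagonal linear network from a small initialization, approaches the ground truth and remains near it for a long time. This holds for any corruption fraction $p<1$.

Their guarantee, however, needs a sample size that is quadratic in the sparsity $k$ and polynomial in the condition number $\kappa$. By contrast, explicitly constrained $\ell_1$-regression succeeds with $O(k\log(d/k))$ samples for any fixed $p<0.239$, whatever the value of $\kappa$ [2]. How much of this gap is due to the analysis, and how much to the algorithm? We show that most of it is due to the analysis, but that a factor of $\min\{k,\log 2\kappa\}$ is real.

### 1.1 Our Contributions

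Suppose that $k_\ell$ nonzero entries of the ground truth lie in the $\ell$-th dyadic range of magnitudes. Our results are governed by the *effective sparsity* $k_{\rm eff}=(\sum_\ell\sqrt{k_\ell})^2$.

- We prove that, for every $N\ge2$, SubGM reaches any prescribed accuracy once
$$m\gtrsim \frac{k_{\rm eff}\log d+k\min\{k,\log\kappa\}}{(1-p)^2}.$$
The result is non-asymptotic, and the sample size depends on neither the initialization scale nor the accuracy.
- We prove that, for every signal and in sufficiently high dimension, SubGM with vanishing initialization and step-size fails under large outliers if $m\lesssim p\,k_{\rm eff}\log(d/k_{\rm eff})/(1-p)^2$. No choice of depth or stopping time avoids this failure.
- We lengthen the proven escape time by a factor of $\sqrt k$, up to logarithms, and show that the new bound is tight for fixed $p$.

**Motivating Example.** Fix $p$, let $d$ be a large power of $k$, and consider three signals. The middle column suppresses logarithmic factors.

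| Nonzero entries $\theta^\star_i$, $i\le k$ | Sufficient by [1], $N\ge3$ | Necessary and sufficient (this paper) |
|---|---|---|
| constant | $k^2$ | $k\log d$ |
| $\propto 1/i$ | $k^6$ | $k\log d$ |
| $\propto 2^{-i}$ | $k^2 16^{k}$ | $k^2\log d$ |

SubGM learns one scale after another, while the outliers steadily push on the zero coordinates. For the third signal there are so many scales that, with fewer samples, the outliers are fitted first.

## 2 Related Works

**Implicit regularization in sparse regression:** The closest work is [1], whose Theorems 2 and 3 we improve. For the squared loss, early-stopped gradient descent on diagonal networks was analyzed in [3, 4, 5], under conditions that require order $k^2$ Gaussian samples. Declèves, Boursier and Flammarion [6] recently proved support recovery for the limiting two-layer trajectory with $k^2+k\log d$ samples and bounded $\kappa$. They conjecture that their quadratic term can be removed. Chou, Maly and Rauhut [7] obtain $k\log(d/k)$ samples for the end point of gradient flow. That point interpolates the data and would therefore fit the outliers. We know of no earlier lower bound for SubGM that grows with the number of scales.

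**Tools from earlier work:** The split into signal and residual dynamics, and the direction-preserving property (Sign-RIP), come from [1, 8]. Our Euclidean version of this property also resembles the approximate invertibility condition of one-bit compressed sensing [9]. The link between diagonal networks and mirror descent is well known [10, 11], and our last-iterate argument is that of Shamir and Zhang [12]. The limiting path in our lower bound is an $\ell_1$-loss analogue of the inverse scale space flow [13] and of saddle-to-saddle dynamics [14, 15]. Deleting columns to gain independence follows the spirit of the primal-dual witness method [16].

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm and $\odot$ for the entrywise product. Scalar functions and inequalities act on vectors entrywise. The restriction of $v$ to an index set $I$ is $v_I$. The matrix $X$ has rows $x_i$ and columns $X_j$, and $X_I$ consists of the columns in $I$. We set $\mathrm{Sign}(0)=[-1,1]$. The letters $C,c$ and their variants denote positive universal constants.

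## 3 Problem Formulation

We observe $y=X\theta^\star+\zeta$, where $X\in\mathbb R^{m\times d}$ has independent standard Gaussian entries and $d\ge3$. As in [1], $\theta^\star$ is non-negative. Its support $S$ has size $k\ge1$, and $\kappa=\theta^\star_{\max}/\theta^\star_{\min}$ is the ratio of its largest and smallest nonzero entries.

**Assumption 1 (Noise Model).** The vector $\zeta$ is independent of $X$ and has at most $pm$ nonzero entries, where $p<1$.

This includes the noise model of [1]. We condition on $\zeta$ throughout.

Let $\mathcal L(\theta)=\frac1m\|y-X\theta\|_1$. SubGM minimizes $\mathcal L(w_1\odot\dots\odot w_N)$ with step-size $\eta$, starting from $w_1=\dots=w_N=\alpha^{1/N}\mathbf 1$. Writing $\theta_t$ for the product of the layers at iteration $t$, the update is
$$w_j\leftarrow w_j+\eta\, g_t\odot\prod_{l\ne j}w_l,\qquad g_t=\frac1mX^\top s_t,\qquad s_t\in\mathrm{Sign}(y-X\theta_t).$$
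Our results hold for every choice of $s_t$. The layers remain equal. As long as they are positive,
$$\theta_{t+1}=\theta_t\odot(\mathbf 1+\eta\, g_t\odot\theta_t^{\gamma})^N,\qquad \gamma=1-2/N. \tag{1}$$
Multiplying $(\theta^\star,\zeta,\alpha)$ by $\lambda$ and $\eta$ by $\lambda^{-\gamma}$ multiplies every iterate by $\lambda$. We therefore normalize $\|\theta^\star\|=1$.

The depth enters through a time scale $L$ and a threshold $\beta$:
$$L=\tfrac12\log\tfrac1\alpha,\ \ \beta=\sqrt\alpha\quad(N=2),\qquad\qquad L=\frac{\alpha^{-\gamma}-1}{N-2},\ \ \beta=8\alpha\quad(N\ge3).$$

**Definition 1 (effective sparsity).** For $\ell\ge0$, let $S_\ell=\{i:2^{-\ell-1}<\theta^\star_i/\theta^\star_{\max}\le2^{-\ell}\}$ and $k_\ell=|S_\ell|$. Let $J$ be the number of nonempty $S_\ell$, and set $k_{\rm eff}=(\sum_\ell\sqrt{k_\ell})^2$.

By the Cauchy–Schwarz inequality, $k\le k_{\rm eff}\le kJ\le k\min\{k,\log_2 2\kappa\}$.

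## 4 Main Results

### 4.1 Convergence of Sub-gradient Method

**Theorem 1 ($N$-layer models).** *Suppose that*
$$m\ge C\,\frac{k_{\rm eff}\log d+k\min\{k,\log\kappa\}}{(1-p)^2}. \tag{2}$$
*With probability at least $1-4e^{-k}/d$, the following statements hold for all $N\ge2$, $\varepsilon\in(0,1]$ and $\alpha,\eta>0$ that satisfy*
$$\beta\le\frac{c\,\varepsilon}{Nd\sqrt{m\log m}},\qquad N\eta\log\Big(2+\frac{mL}{\eta}\Big)\le c(1-p)\varepsilon. \tag{3}$$

- ***Convergence guarantee:*** *We have $\|\theta_{\bar T}-\theta^\star\|\le\varepsilon$ at some iteration $\bar T\le C'\dfrac{\sqrt{k_{\rm eff}}}{1-p}\cdot\dfrac L\eta$.*
- ***Long escape time:*** *We have $\|\theta_t-\theta^\star\|\le3\varepsilon$ whenever $\bar T\le t\le\bar T+c'\sqrt{\dfrac{m(1-p)^2}{\log d}}\cdot\dfrac L\eta$.*

The corresponding results of [1] assume
$$m\gtrsim \frac{k^2\kappa^{a}\log^2(m)\log(d)\log(1/\alpha)}{(1-p)^2},$$
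with $a=2$ for $N=2$ and $a=4$ for $N\ge3$. Condition (2) is linear in $k$ for bounded $\kappa$, and it never exceeds order $k^2\log d/(1-p)^2$. For fixed $p$, the convergence time improves from $k^{3/2}L/\eta$ to $\sqrt{k_{\rm eff}}\,L/\eta$. The proofs in [1] control the residual for $\tilde\Theta(\sqrt{m(1-p)^2/k})\,L/\eta$ iterations, and our window replaces this $k$ by $\log d$.

In return, we use exactly equal initial weights, whereas [1] fixes only their order. Our step-size also carries an extra logarithm and a factor $1-p$, and it is measured against $\|\theta^\star\|$ rather than $\theta^\star_{\max}$. We do not revisit the under-parameterized statements of [1].

### 4.2 Failure with Fewer Samples

Call a sequence of runs of SubGM, on the same data and at the same depth, *vanishing* if $\alpha\to0$ and $\eta\log(2+L/\eta)\to0$. On the event of Theorem 1, every vanishing sequence reaches an error tending to zero within $O(L/\eta)$ iterations. We now show that this fails with fewer samples.

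**Assumption 2 (Large Outliers).** The vector $\zeta$ has exactly $pm$ nonzero entries, each of magnitude at least $Cmd$.

The noise model of [1] allows this, for example with symmetric two-point outliers.

**Theorem 2 (necessary sample size).** *Suppose that Assumptions 1 and 2 hold, that $p\log(d/k_{\rm eff})\ge C\log 2J$, and that*
$$m\le c\,\frac{p\,k_{\rm eff}\log(d/k_{\rm eff})}{(1-p)^2}.$$
*With probability at least $1-(k_{\rm eff}/d)^{cp}$, the following holds. For every $N\ge2$, every $H<\infty$ and every vanishing sequence, all but finitely many runs satisfy*
$$\|\theta_t-\theta^\star\|\ge\theta^\star_{\min}/2\qquad\text{for all } t\le HL/\eta.$$

We call a sample size *necessary* if, below it, SubGM fails in this sense for some noise that obeys Assumption 1.

**Corollary 1 (sharp sample complexity).** *Let $p\ge p_0>0$ and $d\ge(2k)^{C/p_0}$. At every depth $N\ge2$, the following sample sizes are necessary and sufficient, up to factors that depend only on $p_0$ and $a$.*

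- *For any individual signal with $\kappa\le d^a$: $\ k_{\rm eff}\log d/(1-p)^2$.*
- *For the worst $k$-sparse signal with condition number at most $\kappa$: $\ k\min\{k,\log2\kappa\}\log d/(1-p)^2$.*

At $p=0.1$, for instance, the signal $\theta^\star_i\propto2^{-i}$ costs SubGM order $k^2\log d$ samples. The convex program of [2], given $\|\theta^\star\|_1$, needs only order $k\log d$.

### 4.3 Escape from the True Solution

**Theorem 3 (escape time).** *Suppose that Assumptions 1 and 2 hold, that $k\le m$, and that $p\log(d/m)\ge C$. With probability at least $1-(m/d)^{cp}$, the following holds. For every $N\ge2$, every $H<\infty$ and every vanishing sequence, all but finitely many runs satisfy*
$$\|\theta_t-\theta^\star\|\ge1\qquad\text{whenever}\quad 8\sqrt{\frac{m}{p\log(d/m)}}\cdot\frac L\eta\le t\le\frac{HL}\eta.$$

For fixed $p$ and large $d\ge m^2$, the window in Theorem 1 therefore has the optimal order.

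## 5 Proof Techniques

We follow the iterates in the coordinates $\psi(\theta_t)$, and measure progress by the associated Bregman divergence:
$$\psi(x)=\frac1N\int_\alpha^xv^{-1-\gamma}\,dv,\qquad D(u,\theta)=\sum_j\int_{\theta_j}^{u_j}(u_j-v)\psi'(v)\,dv\ge0 .$$
Direct computation gives
$$\psi(\alpha)=0,\qquad\psi(1)=L,\qquad\psi(\beta)\ge L/2,\qquad\int_0^xv\psi'(v)\,dv=\tfrac12x^{2/N}. \tag{4}$$
Call step $t$ *stable* if $\theta_t>0$ and $N\eta|g_{t,j}|\theta_{t,j}^\gamma\le1/2$ for all $j$. The next two lemmas hold for arbitrary data and are proved in Appendix D.

**Lemma 1 (one-step dynamic).** *If step $t$ is stable, then $\theta_t/2\le\theta_{t+1}\le2\theta_t$, and entrywise*
$$\eta g_t-N\eta^2g_t^2\theta_t^\gamma\le\psi(\theta_{t+1})-\psi(\theta_t)\le\eta g_t, \tag{5}$$
$$\tfrac12\big(\theta_{t+1}^{2/N}-\theta_t^{2/N}\big)=\eta g_t\theta_t+\tfrac12\eta^2g_t^2\theta_t^{1+\gamma}. \tag{6}$$
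*Moreover, for every $u\ge0$, we have $\langle g_t,\theta_t-u\rangle\le\mathcal L(u)-\mathcal L(\theta_t)$ and*
$$D(u,\theta_{t+1})-D(u,\theta_t)\le\eta\langle g_t,\theta_t-u\rangle+\eta\, G_t(u),\qquad G_t(u)=N\eta\sum_jg_{t,j}^2\theta_{t,j}^\gamma(\theta_{t,j}+u_j). \tag{7}$$

**Lemma 2 (last iterate).** *Suppose that steps $0,\dots,t$ are stable and that $G_b(\theta_a)\le G$ for all $a,b\le t$. Let $M_a$ be the average of $\mathcal L(\theta_a),\dots,\mathcal L(\theta_t)$. Then, for every $a\le t$,*
$$M_a\le\mathcal L(\theta_a)+G,\qquad\mathcal L(\theta_t)\le M_a+G\,(1+\log(t+1)).$$

Our probabilistic input involves the nondecreasing function
$$\varphi(\rho)=\sqrt{\frac2\pi}\cdot\frac1m\sum_{i=1}^me^{-\zeta_i^2/(2\rho^2)}\in\Big[\tfrac34(1-p),\tfrac45\Big].$$

**Proposition 1 (Euclidean direction-preserving property).** *Let $r\ge1$ be an integer with $n=k+r\log d\le m$. With probability at least $1-e^{-n}$,*
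$$\Big\|\frac1mX_I^\top s+\varphi(\|h\|)\frac{h_I}{\|h\|}\Big\|\le C_0\sqrt{\frac nm}$$
*holds simultaneously for all $I=S\cup B$ with $|B|\le r$, all nonzero $h$ supported on $I$, all $\xi$ with $\|\xi\|_\infty\le\sqrt{n/m}\,\|h\|$, and all $s\in\mathrm{Sign}(\zeta-Xh-\xi)$.*

### 5.1 Proof Sketch of Theorem 1

The analysis in [1] keeps every zero coordinate small. We instead allow about $k/\log d$ of them to grow. Proposition 1 bounds the deviation of $g_t$ in Euclidean norm, which limits how many can do so. The divergence $D(\theta^\star,\theta_t)$ decreases at a rate proportional to the error. Summing over dyadic values of the error shows that scale $\ell$ costs time proportional to $\sqrt{k_\ell}$. The deviation may also push true coordinates below their initial values, and the second term in (2) pays for this.

### 5.2 Proof Sketch of Theorem 2

The rescaled sum of the sign vectors converges to a path whose velocity solves a linear program. Until coordinate $i$ or $j$ becomes active, this path depends on $X_i$ and $X_j$ only through $\theta^\star_iX_i+\theta^\star_jX_j$. The orthogonal combination of the two columns is independent of it. This forces coordinates at different scales to be learned at different times, so learning takes time at least of order $\sqrt{k_{\rm eff}}/(1-p)$. With too few samples, the escape comes earlier.

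## 6 Conclusion

The number of samples that SubGM needs is set by how the signal is spread over scales, and its order is the same at every depth $N\ge2$. Some gaps remain. Our lower bound is asymptotic in $(\alpha,\eta)$, covers horizons that are arbitrary fixed multiples of $L/\eta$, and does not match the upper bound as $p\to0$. We also do not know whether the second term in (2) can be dropped for individual signals with super-polynomial condition number.

## References

[1] J. Ma and S. Fattahi. Blessing of nonconvexity in deep linear models: Depth flattens the optimization landscape around the true solution. arXiv:2207.07612; NeurIPS, 2022.

[2] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. SOSA, 2019.

[3] T. Vaškevičius, V. Kanade and P. Rebeschini. Implicit regularization for optimal sparse recovery. NeurIPS, 2019.

[4] P. Zhao, Y. Yang and Q.-C. He. High-dimensional linear regression via implicit regularization. Biometrika, 2022.

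[5] J. Li, T. Nguyen, C. Hegde and R. Wong. Implicit sparse regularization: The impact of depth and early stopping. NeurIPS, 2021.

[6] A. Declèves, E. Boursier and N. Flammarion. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756, 2026.

[7] H.-H. Chou, J. Maly and H. Rauhut. More is less: Inducing sparsity via overparameterization. arXiv:2112.11027, 2021.

[8] J. Ma and S. Fattahi. Sign-RIP: A robust restricted isometry property for low-rank matrix recovery. arXiv:2102.02969, 2021.

[9] N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. FOCS, 2022.

[10] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[11] E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.

[12] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.

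[13] S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin. Sparse recovery via differential inclusions. Appl. Comput. Harmon. Anal., 2016.

[14] R. Berthier. Incremental learning in diagonal linear networks. JMLR, 2023.

[15] S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.

[16] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory, 2009.

[17] R. Vershynin. *High-Dimensional Probability*, first edition. Cambridge University Press, 2018.

[18] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

---

In the appendices, $\mu=1-p$, $\tau=\sqrt{k_{\rm eff}}$ and $h_t=\theta_t-\theta^\star$.

## A Proof of Theorem 1

Let $T_{\max}=mL/\eta$, and let $\bar T$ be the first $t$ with $\|h_t\|\le\varepsilon$. Define
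$$B_t=\{j\notin S:\theta_{t,j}>\beta\},$$
and let $h'_t$ equal $h_t$ on $S\cup B_t$ and zero elsewhere. For positive iterates, (2) and (3) give
$$\|h_t-h'_t\|_1\le d\beta\le c\mu\varepsilon/N .$$
For $N\ge3$ we have $\gamma\ge1/3$, $L\ge\alpha^{-\gamma}/(2N)$ and $N^{2/N}\le3$. Hence $(N\alpha)^{-\gamma}\le6L$. For every $N\ge2$, condition (3) gives $L\ge1$.

### The Good Event

Fix $c_1\le1/2$ with $C_0\sqrt{2c_1}\le1/5$, and set
$$r=\Big\lceil\frac k{\log d}\Big\rceil,\qquad R=\Big\lfloor\frac{c_1\mu^2m}{\log d}\Big\rfloor,\qquad n=k+2r\log d,\qquad\delta=\frac{2C_0}{\mu}\sqrt{\frac nm}.$$
By (2), $R\ge2k\ge2r$, so $k+R\log d\le2c_1\mu^2m$.

We work on the event that Proposition 1 holds with parameters $2r$ and $R$, and that $\max_{i,j}|X_{ij}|\le\sqrt{6n\log m}$. Its probability is at least $1-4e^{-n}\ge1-4e^{-k}/d$.

Let $\Lambda=\min\{k,\log_2(16\kappa\sqrt k)\}$. Since $n\le3r\log d\le3(k+\log d)$, condition (2) ensures that
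$$\delta\sqrt\Lambda\le c_2,\qquad\delta\tau\le c_2\sqrt r, \tag{8}$$
where $c_2$ can be made arbitrarily small by increasing $C$.

Define $F(h)=\mathcal L(\theta^\star+h)-\mathcal L(\theta^\star)$ and $f(\rho)=\int_0^\rho\varphi$. The function $f$ is convex, with $f(0)=0$ and $f(\rho)\ge\frac34\mu\rho$.

Let $v$ be a unit vector supported on $I=S\cup B$, where $|B|\le R$. By Proposition 1, the derivative of $\rho\mapsto F(\rho v)$ is within $\mu/5$ of $\varphi(\rho)$ almost everywhere. Integrating, and then letting $\rho\to\infty$, gives
$$\tfrac23f(\rho)\le F(\rho v)\le\tfrac43f(\rho),\qquad\tfrac1m\|Xv\|_1\le1. \tag{9}$$
The second bound implies that $\|(g_t)_I\|\le1$ for all such $I$ and all $t$. It also implies that $\mathcal L$ is $1$-Lipschitz in the $\ell_1$-norm.

### Stability

**Lemma 3.** *Let $t\le T_{\max}$, and suppose that $|B_u|\le R$ for all $u\le t$. Then steps $0,\dots,t$ are stable, $G_t(\theta^\star)\le220N\eta$, $\|h_t\|\le4$, and*
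$$\|h_t\|\le2\|h_a\|+\varepsilon\qquad\text{for all }a\le t.$$

*Proof.* We use induction on $t$. The earlier iterates are at most $5$ entrywise, so Lemma 1 gives $0<\theta_u\le10$ for all $u\le t$. Since $\|g_u\|_\infty\le1$, these steps are stable by (3).

For $a,b\le t$, split the coordinates into $S\cup B_a$ and its complement. This gives $\sum_jg_{b,j}^2\theta_{a,j}\le10+d\beta\le11$. Hence $G_b(\theta_a)$ and $G_b(\theta^\star)$ are at most $220N\eta$. Lemma 2 and (3) now yield
$$F(h'_t)\le F(h'_a)+2d\beta+220N\eta\,(2+\log(t+1))\le F(h'_a)+\mu\varepsilon/6 .$$
By (9) and the superadditivity of $f$,
$$f(\|h'_t\|)\le2f(\|h_a\|)+f(\varepsilon/2)\le f(2\|h_a\|+\varepsilon/2).$$
Thus $\|h_t\|\le2\|h_a\|+\varepsilon$. Taking $a=0$, where $\|h_0\|\le3/2$, gives $\|h_t\|\le4$. $\square$

### Residual Dynamics

In this part and the next, fix $t\le\min\{\bar T,T_{\max}\}$ and assume that $|B_u|\le r$ for all $u<t$. Lemma 3 then applies to every $u<t$.

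For $u<t$ we have $\|h'_u\|\ge\varepsilon/2$. By (3),
$$\|X(h_u-h'_u)\|_\infty\le d\beta\sqrt{6n\log m}\le\sqrt{n/m}\,\|h'_u\|.$$
Apply Proposition 1 with parameter $2r$, and write $\varphi_u=\varphi(\|h'_u\|)$. We obtain
$$g_u=\varphi_u\Big(-\frac{h'_u}{\|h'_u\|}+e_u\Big),\qquad\|(e_u)_{S\cup B}\|\le\delta\quad\text{whenever }|B|\le r. \tag{10}$$
Define the elapsed time and the accumulated deviation by
$$A_t=\eta\sum_{u<t}\varphi_u,\qquad E_t=\eta\sum_{u<t}\varphi_u|e_u|\in\mathbb R^d.$$
Then $\|(E_t)_{S\cup B}\|\le\delta A_t$ whenever $|B|\le r$.

For $j\notin S$ we have $h'_{u,j}\ge0$. Therefore (5) and (10) give
$$\psi(\theta_{t,j})\le E_{t,j}\qquad(j\notin S). \tag{11}$$
Every $j\in B_t$ has $\psi(\theta_{t,j})>L/2$. If there were $r$ such coordinates, we would have $\delta A_t>\sqrt r\,L/2$. Hence
$$\delta A_t\le\sqrt r\,L/2\quad\Longrightarrow\quad|B_t|<r. \tag{12}$$

### Signal Dynamics

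We show that $A_t\le C_1\tau L$ for a universal constant $C_1$. Write $D_u=D(\theta^\star,\theta_u)$.

**Step 1: the divergence decreases.** For $u<t$, (7), (10) and Lemma 3 give
$$D_{u+1}-D_u\le-\eta\varphi_u(1-\delta)\|h'_u\|+\eta d\beta+220N\eta^2\le-\tfrac12\eta\varphi_u\|h_u\|.$$
The last inequality uses $\|h_u\|>\varepsilon$, $\varphi_u\ge\frac34\mu$ and (3).

Let $\rho$ range over the powers of two in $(\varepsilon,4]$ for which some $u<t$ has $\|h_u\|\in(\rho/2,\rho]$. Let $u(\rho)$ be the first such $u$. Each step in this range lowers $D$ by at least $\eta\varphi_u\rho/4$. Since $D$ is non-negative and nonincreasing,
$$A_t\le4\sum_\rho D_{u(\rho)}/\rho. \tag{13}$$

**Step 2: a bound on the divergence.** Fix $u<t$ and $i\in S$ with $\theta_{u,i}<\theta^\star_i/2$. Let $a$ be the smallest index such that $\theta_{b,i}\le\theta^\star_i$ for all $b\in[a,u]$. Either $a=0$, or $\theta_{a,i}\ge\theta^\star_i/2$ by Lemma 1. In both cases,
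$$\psi(\theta_{a,i})\ge\psi(\theta^\star_i/2)-L.$$
For $b\in[a,u)$, (10) gives $g_{b,i}\ge-\varphi_b|e_{b,i}|$. By (5) and stability, step $b$ lowers $\psi(\theta_{b,i})$ by at most $2\eta\varphi_b|e_{b,i}|$. Consequently,
$$\psi(\theta^\star_i/2)-\psi(\theta_{u,i})\le L+2E_{t,i}.$$

Now consider the integral that defines the $j$-th term of $D_u$. The part with $v<\theta^\star_j/2$, if present, is at most $\theta^\star_j(L+2E_{t,j})$. On the remaining part we have $v\ge|v-\theta^\star_j|$. Since $\psi'$ is decreasing, (4) bounds that part by $\frac12|h_{u,j}|^{2/N}$.

Take $u=u(\rho)$ and let $U_\rho=\{i\in S:\theta_{u,i}<\theta^\star_i/2\}$. Then $\|\theta^\star_{U_\rho}\|\le2\rho$. Hölder's inequality on $S\cup B_u$, which has at most $2k$ elements, gives
$$D_{u(\rho)}\le L\|\theta^\star_{U_\rho}\|_1+2\langle E_t,\theta^\star_{U_\rho}\rangle+\Big((2k)^{1-1/N}\rho^{2/N}+d\beta^{2/N}\Big). \tag{14}$$

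**Step 3: summation over $\rho$.** We divide each of the three terms in (14) by $\rho$ and sum.

*First term.* Let $\lambda_\ell=2^{-\ell}\theta^\star_{\max}$. The entries in $S_\ell$ lie in $(\lambda_\ell/2,\lambda_\ell]$, so
$$\|\theta^\star_{U_\rho\cap S_\ell}\|_1\le\min\{k_\ell\lambda_\ell,\ 8\rho^2/\lambda_\ell\}.$$
Splitting the sum over $\rho$ at $\lambda_\ell\sqrt{k_\ell}$ gives two geometric series, with total at most $18\sqrt{k_\ell}$. The first term therefore contributes at most $18\tau L$.

*Second term.* Let $v=\sum_\rho\theta^\star_{U_\rho}/\rho$, a vector supported on $S$. Because the values of $\rho$ are distinct powers of two,
$$v_i\le2\max_{\rho:\,i\in U_\rho}\theta^\star_i/\rho\le4.$$
This gives both $\|v\|^2\le16k$ and
$$\|v\|^2\le4\sum_\rho\|\theta^\star_{U_\rho}\|^2/\rho^2\le16\,\#\{\rho:U_\rho\neq\emptyset\}.$$
A nonempty $U_\rho$ requires $\rho\ge\theta^\star_{\min}/2\ge1/(2\kappa\sqrt k)$. Hence $\|v\|\le4\sqrt\Lambda$, and the second term contributes at most $8\delta\sqrt\Lambda\,A_t$.

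*Third term.* Its contribution is
$$\sum_\rho\Big[\sqrt{2k}\,\big(\sqrt{2k}/\rho\big)^\gamma+(d\beta/\rho)\,\beta^{-\gamma}\Big].$$
For $N=2$, this is at most $\sqrt{2k}\log_2(8/\varepsilon)+1\le C\sqrt k\,L$, since $L=\log(1/\beta)$. For $N\ge3$, both series are geometric. By (3), $\sqrt{2k}/\varepsilon\le1/(N\alpha)$ and $d\beta/\varepsilon\le1/N$. The total is thus at most $C\sqrt k\,(N\alpha)^{-\gamma}+C\alpha^{-\gamma}/N\le C'\sqrt k\,L$.

Since $\sqrt k\le\tau$, (13) becomes $A_t\le C\tau L+32\delta\sqrt\Lambda\,A_t$. By (8), the last term can be absorbed, and $A_t\le C_1\tau L$.

### Convergence Guarantee

Choose $c_2\le1/(6C_1)$ in (8), so that $\delta A_t\le\sqrt r\,L/6$. Then (12) gives $|B_t|<r$. Since $B_0=\emptyset$, induction shows that $|B_t|\le r$ and $A_t\le C_1\tau L$ for all $t\le\min\{\bar T,T_{\max}\}$.

On the other hand, $A_t\ge\eta t\mu/2$, and (2) gives $2C_1\tau L/(\mu\eta)\le T_{\max}/2$. Therefore $\bar T\le2C_1\tau L/(\mu\eta)$.

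### Long Escape Time

Let $\bar T<t\le\bar T+\sqrt R\,L/(4\eta)$, so that $t\le T_{\max}$. Assume inductively that $|B_u|\le R$ for all $u<t$. By Lemma 3, (5) and (11),
$$\psi(\theta_{t,j})\le E_{\bar T,j}+\eta\sum_{u=\bar T}^{t-1}|g_{u,j}|\qquad(j\notin S).$$
Any set $B$ of $R$ such coordinates splits into at most $2R/r$ sets of size at most $r$. On $B$, the right side therefore has Euclidean norm at most
$$\sqrt{2R/r}\,\delta A_{\bar T}+\eta(t-\bar T)\le\sqrt R\,L/2.$$
It follows that $|B_t|<R$, which closes the induction. Lemma 3 with $a=\bar T$ gives $\|h_t\|\le3\varepsilon$. Finally, $R\ge c_1\mu^2m/(2\log d)$, so this range of $t$ contains the stated window. $\square$

## B Proofs of Lower Bounds

### B.1 The Limiting Dual Path

In this subsection, $X$ and $y$ are arbitrary and fixed. For a set of columns $\mathcal A$, consider the linear program
$$\mathrm{LP}(\mathcal A):\qquad\max\big\{\langle y,s\rangle:\ \|s\|_\infty\le1,\ X_{\mathcal A}^\top s\le0\big\}.$$

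**Definition 2 (dual path).** Let $q:[0,T]\to\mathbb R^m$ be $1$-Lipschitz in the $\ell_\infty$-norm, with $q(0)=0$. Set $P=X^\top q/m$ and $\mathcal A(a)=\{j:P_j(a)=1\}$. We call $q$ a *dual path* if $P\le\mathbf 1$ and, for every $a<T$ and all $b>a$ close enough to $a$, the vector $(q(b)-q(a))/(b-a)$ solves $\mathrm{LP}(\mathcal A(a))$.

If every $\mathrm{LP}(\mathcal A)$ has a unique solution, then any two dual paths agree on their common domain. Indeed, the set of $a$ such that they agree on $[0,a]$ is closed, and the definition extends the agreement to the right of $a$.

**Lemma 4.** *Fix $H<\infty$ and a vanishing sequence. The following statements hold, with error terms that are uniform over $t\le HL/\eta$.*

1. *For $a\le t$, we have $\mathcal L(\theta_t)\le\mathcal L(\theta_a)+o(1)$. For every fixed $u\ge0$,*
$$\mathcal L(\theta_t)\le\mathcal L(u)+\frac{L\|u\|_1+O(1)}{\eta(t+1)}+o(1).$$
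2. *Every subsequence has a further subsequence along which $a\mapsto\int_0^as_{\lfloor xL/\eta\rfloor}dx$ converges uniformly on $[0,H]$ to a dual path $q$. Along this subsequence,*
$$\psi(\theta_t)/L=P(\eta t/L)+o(1), \tag{15}$$
$$\tfrac1m\langle y,q(b)-q(a)\rangle=\lim\int_a^b\mathcal L(\theta_{\lfloor xL/\eta\rfloor})\,dx. \tag{16}$$

*Proof.* Along the sequence, $L\to\infty$ and $\eta\to0$. The vectors $g_t$ are bounded in terms of $X$ alone. For fixed $x>0$, the difference $\psi(x)-L$ does not depend on $\alpha$, so $\psi(x)/L\to1$.

*Boundedness.* Set $K_0=2\|y\|_1/m+2$ and $K_1=2HK_0+1$. We show by induction on $t$ that all sufficiently late runs satisfy $\|\theta_t\|_1\le K_1$.

If this holds before time $t$, then $\|\theta_t\|_1\le2K_1$. Steps $0,\dots,t$ are then stable, and Lemma 2 applies with $G=O(\eta)$. Since $\eta\log(t+1)=o(1)$, we get $\mathcal L(\theta_t)\le\mathcal L(\theta_0)+o(1)$. Hence $\|X\theta_t\|_1/m\le K_0$, and (5) gives
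$$\langle\theta_t,\psi(\theta_t)\rangle\le\frac\eta m\sum_{u<t}\langle s_u,X\theta_t\rangle\le HLK_0.$$
By (4), $x\psi(x)\ge xL/2$ for $x>\beta$, and $x\psi(x)\ge-\alpha^{2/N}/2\ge-1$ for every $x>0$. Thus $\|\theta_t\|_1\le2HK_0+d\beta+2d/L\le K_1$.

*Part 1.* The first claim is Lemma 2. For the second, sum (7) over steps $0,\dots,t$ to get
$$M_0\le\mathcal L(u)+\frac{D(u,\theta_0)}{\eta(t+1)}+O(\eta).$$
Then use $D(u,\theta_0)=L\|u\|_1+O(1)$ and Lemma 2.

*Part 2.* The Arzelà–Ascoli theorem gives a uniform limit $q$. Summing (5) yields (15), because the second-order terms total $O(\eta L)$. Since the iterates are bounded, (15) implies $P\le\mathbf 1$. It also implies that $\theta_{t,j}\to0$ uniformly on any compact interval of rescaled time on which $P_j<1$.

Next, $\langle y,s_t\rangle/m=\mathcal L(\theta_t)+\langle g_t,\theta_t\rangle$. By (6), the sum of $\frac\eta L\langle g_t,\theta_t\rangle$ over any range of iterations is $O(1/L+\eta)$. This proves (16).

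Finally, fix $a$. Take $b>a$ so close to $a$ that $P_j<1$ on $[a,b]$ for every $j\notin\mathcal A(a)$. The difference quotient of $q$ is feasible for $\mathrm{LP}(\mathcal A(a))$, since $P\le\mathbf 1$. For any feasible $s$ and any $t$ with $\eta t/L\in[a,b]$,
$$\mathcal L(\theta_t)\ge\tfrac1m\langle s,y-X\theta_t\rangle\ge\tfrac1m\langle s,y\rangle-o(1).$$
Here we used that $\theta_t\ge0$ and that its entries outside $\mathcal A(a)$ tend to zero. By (16), the difference quotient is optimal. $\square$

### B.2 Proof of Theorem 3

Let $O$ be the set of corrupted rows, and let $X^{\rm cl}$ be the matrix of the remaining $\mu m$ rows. Let $\bar s$ equal the sign of $\zeta$ on $O$ and zero elsewhere. Then
$$z=\tfrac1mX^\top\bar s\sim\mathcal N\big(0,\tfrac pmI_d\big)$$
is independent of $X^{\rm cl}$. Set $K=\sqrt d+\sqrt{2\log(md)}$. By Assumption 2, $|\zeta_i|\ge400K^2\sqrt m$ for all $i\in O$.

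**Lemma 5.** *Let $r\ge k$ be an integer, and set*
$$\Omega=p\log(d/r),\qquad\omega=\sqrt{r\Omega/m},\qquad T=8\sqrt{m/\Omega}.$$
*Suppose that $\Omega\ge C$ and $\mu\le\omega/400$. With probability at least $1-e^{-c\Omega}$, we have $\max_i\|x_i\|\le K$ and*
$$\|z_S\|+\sqrt{\mu/m}\,\|X^{\rm cl}_S\|\le\omega/200. \tag{17}$$
*On the same event, for every $H$ and every vanishing sequence, all but finitely many runs satisfy $\|h_t\|\ge1$ for $TL/\eta\le t\le HL/\eta$.*

*Proof.* Let $B$ index the $r$ largest entries of $z$, and let $v=\mathbf 1_B/\sqrt r$. Because $d/r$ is large, each $z_j$ exceeds $\sqrt{\Omega/m}$ with probability at least $2(r/d)^{3/4}$. By Chernoff's bound, at least $r$ entries do so, except with probability at most $\exp(-(d/r)^{1/4}/4)\le e^{-\Omega}$. In that case $\langle z,v\rangle\ge\omega$.

The vector $X^{\rm cl}v$ is standard Gaussian, since $v$ depends only on the corrupted rows. Apply Fact 2 of Appendix E with $x=\sqrt\Omega/2000$. For large $\Omega$, we have $(\sqrt k+x)/\sqrt m\le\omega/1000$. This gives (17), together with
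$$\tfrac1m\|X^{\rm cl}v\|_1\le\mu+x/\sqrt m\le\omega/2.$$
Fact 2 also gives $\max_i\|x_i\|\le K$, except with probability $1/d\le e^{-\Omega}$. In particular, $\mathcal L$ is $K$-Lipschitz in the Euclidean norm.

Take $\lambda=8K\sqrt m$ and $u=\theta^\star+\lambda v\ge0$. For $i\in O$ we have $\lambda|\langle x_i,v\rangle|\le|\zeta_i|$, so no corrupted residual changes sign between $\theta^\star$ and $u$. Hence
$$\mathcal L(u)-\mathcal L(\theta^\star)=\lambda\Big(\tfrac1m\|X^{\rm cl}v\|_1-\langle z,v\rangle\Big)\le-\lambda\omega/2.$$
Also, $\|u\|_1/T\le2\lambda\sqrt r/T=\lambda\omega/4$. For $t\ge TL/\eta$, Lemma 4 and the bound $\omega\ge1/\sqrt m$ give
$$\mathcal L(\theta_t)\le\mathcal L(\theta^\star)-\lambda\omega/4+o(1)\le\mathcal L(\theta^\star)-2K+o(1).$$
The Lipschitz bound now forces $\|h_t\|\ge1$. $\square$

Theorem 3 is the case $r=m$, for which $\omega=\sqrt\Omega\ge400$. $\square$

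### B.3 Proof of Theorem 2

Apply Lemma 5 with $r=\lceil\tau^2\rceil\le2\tau^2$. The hypotheses of the theorem give $\Omega\ge\frac12p\log(d/k_{\rm eff})$ and $\mu\le\omega/400$. Let $\ell(i)$ denote the scale of $i\in S$.

#### Leaving Two Columns Out

Consider $i,j\in S$ with $\ell(i)\ge\ell(j)+3$, so that $\theta^\star_i/\theta^\star_j\le1/4$. Let $X^{ij}$ be $X$ without columns $i$ and $j$, and define
$$Z^{ij}=X_i-(\theta^\star_i/\theta^\star_j)X_j.$$
This Gaussian vector is uncorrelated with $\theta^\star_iX_i+\theta^\star_jX_j$. It is therefore independent of $(X^{ij},y)$. Its entries are independent, with variance at most $17/16$.

Given $X^{ij}$, the vector $y$ has a density. A linear objective has more than one maximizer over a fixed polytope only if its coefficient vector lies in a finite union of hyperplanes. So, almost surely, all the programs $\mathrm{LP}(\mathcal A)$ for the data $(X^{ij},y)$ have unique solutions.

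By Lemma 4, these data have exactly one dual path $q^{ij}$ on $[0,T]$. It is a measurable function of $(X^{ij},y)$, because it is the limit along any fixed vanishing sequence with a fixed rule for $\mathrm{Sign}(0)$.

Call the pair $(i,j)$ *bad* if
$$\sup_{a\le T}\tfrac1m\langle Z^{ij},q^{ij}(a)\rangle\ge\tfrac14.$$
The supremum is at most $TV/m$, where $V=\frac1T\int_0^T|\langle Z^{ij},\dot q^{ij}(a)\rangle|\,da$. Given $(X^{ij},y)$, each inner product in this integral is a centered Gaussian with variance at most $17m/16$. Jensen's inequality gives $\mathbb E\exp(4V^2/(17m))\le\sqrt2$. By Markov's inequality,
$$\mathbb P\big((i,j)\text{ is bad}\big)\le\sqrt2\,e^{-m/(68T^2)}=\sqrt2\,e^{-c\Omega}.$$
Define
$$Y=\sum_{(i,j)\text{ bad}}\frac1{k_{\ell(i)}k_{\ell(j)}}.$$
Then $\mathbb EY\le J^2e^{-c\Omega}$. Since $\Omega\ge\frac C2\log2J$, we have $Y\le3$ except with probability $e^{-c\Omega/2}$. We work on the intersection of this event with the event of Lemma 5. It has the probability claimed in the theorem, and it depends on neither $N$ nor $H$.

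#### Passing to the Limit

Suppose that the conclusion fails. Then infinitely many runs have an iteration $t^*\le HL/\eta$ with $\|h_{t^*}\|<\theta^\star_{\min}/2$. We may assume that $H\ge T$.

By Lemmas 4 and 5, we can pass to a subsequence along which $\eta t^*/L\to\sigma\le T$ and the runs converge to a dual path $q$. For $i\in S$ we have $\theta_{t^*,i}\ge\theta^\star_{\min}/2$. Hence (15) gives $P_i(\sigma)=1$.

#### The Path Is Slow

For $t\le t^*$, Lemma 4 gives
$$\mathcal L(\theta_t)\ge\mathcal L(\theta_{t^*})-o(1)\ge\|\zeta\|_1/m-K-o(1).$$
By (16), $\langle y,\dot q\rangle/m\ge\|\zeta\|_1/m-K$ almost everywhere on $[0,\sigma]$. Since $|\langle X\theta^\star,\dot q\rangle|/m\le K$, we obtain
$$\frac1m\sum_{i\in O}|\zeta_i|\,|\dot q_i-\bar s_i|\le2K.$$
Split $\dot q$ into $\bar s$, its part on the clean rows, and $(\dot q-\bar s)_O$. By (17), almost everywhere on $[0,\sigma]$,
$$\|\dot P_S\|\le\|z_S\|+\sqrt{\mu/m}\,\|X_S^{\rm cl}\|+\frac{2K^2}{\min_{i\in O}|\zeta_i|}\le\frac\omega{100}. \tag{18}$$

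#### The Path Is Long

For $i\in S$, let $a_i$ and $b_i$ be the first times at which $P_i$ equals $1/2$ and $1$, respectively. Let $I_i=[a_i,b_i]\subset[0,\sigma]$.

We claim that if $\ell(i)\ge\ell(j)+3$ and $I_i\cap I_j\neq\emptyset$, then $(i,j)$ is bad. Before time $\min\{b_i,b_j\}$, neither $i$ nor $j$ belongs to $\mathcal A(a)$. Up to that time, $q$ is therefore a dual path for $(X^{ij},y)$, and so it equals $q^{ij}$. The overlap implies $a_i\le\min\{b_i,b_j\}$. Hence
$$\tfrac1m\langle Z^{ij},q^{ij}(a_i)\rangle=P_i(a_i)-\frac{\theta^\star_i}{\theta^\star_j}P_j(a_i)\ge\frac12-\frac14,$$
which proves the claim.

Define $u(a)\in\mathbb R^S$ by $u_i(a)=\mathbf 1\{a\in I_i\}/\sqrt{k_{\ell(i)}}$. Each scale contributes at most $1$ to $\|u(a)\|^2$. Expand $\|u(a)\|^4=\sum_{i,j}u_i(a)^2u_j(a)^2$. The pairs with $|\ell(i)-\ell(j)|\le2$ contribute at most $5\|u(a)\|^2$. By the claim, the other pairs contribute at most $2Y\le6$. Thus $\|u(a)\|^4\le5\|u(a)\|^2+6$, which gives $\|u(a)\|^2\le6$.

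Each $P_i$ gains exactly $1/2$ over $I_i$. Combining this with (18) and $T\omega=8\sqrt r$, we get
$$\frac\tau2=\sum_{i\in S}\frac1{2\sqrt{k_{\ell(i)}}}=\int_0^\sigma\langle u,\dot P_S\rangle\,da\le\frac{\sqrt6\,T\omega}{100}\le\frac{8\sqrt{12}}{100}\,\tau<\frac\tau2.$$
This contradiction completes the proof. $\square$

### B.4 Proof of Corollary 1

Sufficiency follows from Theorem 1 and the bound $k_{\rm eff}\le k\min\{k,\log_22\kappa\}$. In the first case we also use $k\log\kappa\le a\,k_{\rm eff}\log d$.

For necessity, note that $J\le k$ and $k_{\rm eff}\le k^2$. The assumption on $d$ thus gives $\log(d/k_{\rm eff})\ge\frac12\log d$ and $p\log(d/k_{\rm eff})\ge C\log2J$. Theorem 2 proves the first claim.

For the second claim, let $J=\min\{k,1+\lfloor\log_2\kappa\rfloor\}$. Choose a signal with at least $\lfloor k/J\rfloor$ entries proportional to each of $1,2^{-1},\dots,2^{-(J-1)}$, and no other nonzero values. Its condition number is at most $\kappa$, and $k_{\rm eff}\ge J^2\lfloor k/J\rfloor\ge kJ/2$. $\square$

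## C Proof of Proposition 1

Fix $I$ and a unit vector $v\in\mathbb R^I$. Let $\mathcal H$ be the class of sets
$$\{(x,e)\in\mathbb R^I\times\mathbb R:\ a\le e-\langle x,h\rangle\le b\},\qquad h\in\mathbb R^I,\quad a,b\in[-\infty,\infty].$$
These are intersections of two half-spaces, so $\mathcal H$ has VC dimension at most $C|I|\le Cn$. Let $\chi(x)$ be either $\langle x,v\rangle$ or $|\langle x,v\rangle|$. With $x_i$ restricted to $I$, define
$$W=\sup_{Q\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\Big(\mathbf 1_Q(x_i,\zeta_i)\chi(x_i)-\mathbb E\big[\mathbf 1_Q(x_i,\zeta_i)\chi(x_i)\big]\Big)\Big|.$$
Symmetrize, and apply Fact 1 conditionally on $X$. For $q=6n$, this gives
$$\|W\|_{L_q}\le\frac{C\sqrt{n+q}}m\,\big\|\,\|X_Iv\|\,\big\|_{L_q}\le\frac{C'\sqrt{n+q}\,\sqrt{m+q}}m\le C''\sqrt{\frac nm}.$$
By Markov's inequality, $W\le W_0:=eC''\sqrt{n/m}$, except with probability $e^{-6n}$.

Let $v$ range over a $1/2$-net of the unit sphere of $\mathbb R^I$, of size at most $5^{|I|}$. There are at most $2(d+1)^r5^{k+r}\le e^{5n}$ triples $(I,v,\chi)$. So $W\le W_0$ for all of them, with probability at least $1-e^{-n}$.

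Now fix $h$, $\xi$ and $s$ as in the statement, and let $s^0_i=2\cdot\mathbf 1\{\zeta_i-\langle x_i,h\rangle\ge0\}-1$. For a standard Gaussian $Z$ and $\rho>0$,
$$\mathbb E[\mathrm{sign}(\zeta_i-\rho Z)Z]=-\sqrt{2/\pi}\,e^{-\zeta_i^2/(2\rho^2)}.$$
Hence $\mathbb E[X_I^\top s^0/m]=-\varphi(\|h\|)h_I/\|h\|$ for each deterministic $h\neq0$. For every $v$ in the net, it follows that
$$\Big|\Big\langle\tfrac1mX_I^\top s^0+\varphi(\|h\|)\frac{h_I}{\|h\|},\,v\Big\rangle\Big|\le3W_0.$$

The entries $s_i$ and $s_i^0$ can differ only on the slab $|\zeta_i-\langle x_i,h\rangle|\le\sqrt{n/m}\,\|h\|$, which belongs to $\mathcal H$. On this slab, $Z=\langle x_i,h\rangle/\|h\|$ is confined to an interval of length $2\sqrt{n/m}$. Moreover, $\mathbb E[|\langle x_i,v\rangle|\mid Z]\le|Z|+1$, and $|x|+1$ times the standard Gaussian density at $x$ is at most $1$. The expectation of $|\langle x_i,v\rangle|$ over the slab is therefore at most $2\sqrt{n/m}$. Thus
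$$\tfrac1m\big|\langle X_I^\top(s-s^0),v\rangle\big|\le2W_0+4\sqrt{n/m}.$$
Adding the two bounds and passing from the net to the sphere costs a factor of $2$, which completes the proof. $\square$

## D Deferred Proofs

**Proof of Lemma 1.** Consider one coordinate, and let $x=\eta g_t\theta_t^\gamma$, so that $|x|\le1/(2N)$. By (1), $\theta_{t+1}=\theta_t(1+x)^N$, and $(1+x)^N\in[1/2,2]$. Expanding $(1+x)^2$ gives (6). A change of variables gives
$$\psi(\theta_{t+1})-\psi(\theta_t)=\theta_t^{-\gamma}\int_0^x(1+v)^{1-N}dv.$$
The integral is at most $x$. It is at least $x-Nx^2$, because $|(1+v)^{1-N}-1|\le2N|v|$ for $|v|\le1/(2N)$. This proves (5).

By (4), the change in the $j$-th term of $D(u,\cdot)$ equals the left side of (6) minus $u_j(\psi(\theta_{t+1,j})-\psi(\theta_{t,j}))$. This yields (7). The remaining inequality holds because $-g_t$ is a sub-gradient of the convex function $\mathcal L$ at $\theta_t$. $\square$

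**Proof of Lemma 2.** Sum (7) with $u=\theta_a$ over steps $a,\dots,t$. Since $D(\theta_a,\theta_a)=0$ and $D\ge0$, we obtain $M_a\le\mathcal L(\theta_a)+G$. For $a<t$, it follows that
$$(t-a)M_{a+1}=(t-a+1)M_a-\mathcal L(\theta_a)\le(t-a)M_a+G.$$
Thus $M_{a+1}\le M_a+G/(t-a)$. Summing these inequalities and using $M_t=\mathcal L(\theta_t)$ gives the claim. $\square$

## E Preliminaries on the Concentration Bounds

**Fact 1.** Let $\mathcal H$ be a class of sets that contains the empty set and has VC dimension at most $V$. Let $z_i$ be fixed points, $a\in\mathbb R^m$, and $\sigma_i$ independent random signs. For every $q\ge1$,
$$\Big\|\sup_{Q\in\mathcal H}\Big|\sum_i\sigma_ia_i\mathbf 1_Q(z_i)\Big|\,\Big\|_{L_q}\le C\|a\|\sqrt{V+q}.$$
This follows from Dudley's tail bound [17, Theorem 8.1.6] and the covering estimate $(2/x)^{CV}$ at radius $x$ in $L_2(\nu)$, which holds for every probability measure $\nu$ [17, Theorem 8.3.18]. Here $\nu$ gives the point $z_i$ mass $a_i^2/\|a\|^2$.

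**Fact 2.** Let $x>0$. A standard Gaussian vector in $\mathbb R^a$ has norm at most $\sqrt a+x$, and an $a\times b$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt b+x$. Each bound holds with probability at least $1-e^{-x^2/2}$. The first is Gaussian concentration of the norm, and the second is [18, Theorem II.13].
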